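# Rank-One Mixing Makes Selective State-Space Models Fully Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models (SSMs) can be written as linear controlled differential equations (CDEs). Muca Cirone, Orvieto, Walker, Salvi and Lyons identified the functionals that these equations approximate with dense transition matrices, and showed that diagonal matrices give strictly fewer. Later work recovered full expressivity with diagonal-plus-low-rank matrices, provided the rank tends to infinity. We prove that, under the hypotheses of the original theorem, rank one is enough. Moreover, the rank-one term need not depend on the input: every matrix multiplying an input-dependent gate can remain diagonal. For Lipschitz gates, such a model simulates a dense one with polynomial overhead. For Lipschitz targets it reaches accuracy $\epsilon$ at width $\exp(O(1/\epsilon))$, and dense models require $\exp(\Omega(1/\epsilon))$. We also determine exactly which families of sparsity patterns are fully expressive.

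## 1 Introduction

SSMs such as S4 [5] and Mamba [6] process sequences through a recurrence that is linear in the hidden state. In selective models the transition depends on the input, and it is usually kept diagonal to reduce cost. Muca Cirone et al. [1] made the price of this choice precise. A dense recurrence can weight a past input by any continuous function of the path seen since. A diagonal recurrence can use only the total increment of that path.

The authors of [1] suggested that a small amount of mixing might already give access to higher-order statistics. Several fully expressive structures have since been found: blocks of growing size, low-rank corrections of growing rank, random sparse matrices, and Walsh–Hadamard products [2, 3]. In each of them, the matrices multiplying the input-dependent gates are non-diagonal. This paper asks how much mixing is necessary.

**Contributions.**

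1. We prove the main theorem of [1] with all matrices diagonal, apart from a single input-independent rank-one term (Thm. 4.1). This rank is optimal. The diagonals can be drawn at random, and only the readout needs to depend on the target (Thm. 4.2).
2. We show that a dense model of width $n$ is simulated by a rank-one model of width $n^{2+o(1)}$, up to factors polynomial in the norms and the inverse accuracy (Thm. 4.3).
3. We find the width needed for Lipschitz targets. It is $\exp(\Theta(1/\epsilon))$ for both dense and rank-one models (Thm. 4.4).
4. We give a necessary and sufficient condition for a family of sparsity patterns to be fully expressive (Thm. 4.5).

## 2 State-space Models

### 2.1 Review of structured SSMs

In continuous time, S4 has an input-independent generator that is diagonal plus low rank (DPLR). Mamba has an input-dependent diagonal generator. DeltaNet [7] and RWKV-7 [8] use discrete transitions with an input-dependent rank-one part. The model studied here combines the fixed correction of the first with the selective diagonal of the second.

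### 2.2 Known properties of structured recurrences

Approximation by dense bilinear systems is classical [13]. The form relevant to SSMs is Theorem 3.1 below. Movahedi et al. [2] proved full expressivity for random DPLR matrices whose rank tends to infinity with the width $N$; see also [3, Sec. 4.2]. Walker et al. [3] proved it for block-diagonal matrices with unbounded blocks, for random sparse matrices with $O(N^{1+\epsilon})$ entries, and for Walsh–Hadamard matrices. Berndt et al. [4] extended these results to path-to-path maps, using a nonlinear readout. Depth offers another route [1, 10], whereas our models have one layer.

In discrete time, multilayer DPLR networks simulate finite and weighted automata by spreading a dense update over many input-dependent rank-one steps [8, 9]. Our proof also trades space for time. Its closest precedent is the time multiplexing of delay-based reservoirs [11], especially the single neuron with modulated feedback delays of Stelzer et al. [12]. Here both the delays and their modulation must be produced by a finite-dimensional linear equation with constant matrices.

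## 3 Rank-One SSMs as Linear CDEs

Let $C_{1,0}(\mathbb R^d)$ be the space of absolutely continuous paths $[0,1]\to\mathbb R^d$ starting at $0$, with norm $\int_0^1|\dot\gamma|$. Write
$$\gamma_{s,t}=\gamma_t-\gamma_s,\qquad \gamma_{[s,t]}(r)=\gamma_{t\wedge r}-\gamma_{s\wedge r}.$$
*Gates* assign to each input $X\in\mathbb X\subset C_{1,0}(\mathbb R^d)$ two paths $\omega\in C_{1,0}(\mathbb R^{d_\omega})$ and $\xi\in C_{1,0}(\mathbb R^{d_\xi})$. We suppress their dependence on $X$. As in [1, Thm. 4.1], we assume throughout that the first two channels are clocks:
$$\omega^1_t=t,\qquad \omega^2_t=t^2 .$$

A *Linear CDE* of width $N$ is the equation
$$dZ_t=\sum_{i=1}^{d_\omega}A_iZ_t\,d\omega^i_t+B\,d\xi_t,\qquad Z_0\in\mathbb R^N,\tag{1}$$
with output $CZ_t$, where $C\in\mathbb R^{1\times N}$. If $W_{s,t}$ is the propagator of the homogeneous equation, then
$$Z_t=W_{0,t}Z_0+\int_0^tW_{s,t}B\,d\xi_s.\tag{2}$$

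**Theorem 3.1** ([1, Thm. 4.1]). *Let $\mathbb X$ be compact and the gates continuous. For continuous $\Psi:C_{1,0}(\mathbb R^{d_\omega})\to\mathbb R$ and $\Phi:C_{1,0}(\mathbb R^{d_\omega})\to\mathbb R^{d_\xi}$, the functional*
$$F(X,t)=\Psi(\omega_{[0,t]})+\int_0^t\Phi(\omega_{[s,t]})\cdot d\xi_s\tag{3}$$
*is a uniform limit on $\mathbb X\times[0,1]$ of outputs of Linear CDEs with dense matrices. Conversely, every output has the form (3).*

**Definition 3.2.** A *rank-one CDE* is a Linear CDE of the form
$$dZ_t=\sum_{i=1}^{d_\omega}D_iZ_t\,d\omega^i_t+uv^\top Z_t\,dt+B\,d\xi_t,\tag{4}$$
where the $D_i$ are real diagonal matrices and $u,v\in\mathbb R^N$.

Thus $A_1=D_1+uv^\top$ and $A_i=D_i$ for $i\ge2$. The model has only $2N$ more parameters than a diagonal one.

## 4 Expressivity of Rank-One CDEs

### 4.1 Characterization of the closure

Our main result is that (1) and (4) have the same uniform closure. Both theorems of this subsection are proved in Appendix A.

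**Theorem 4.1.** *Let $\mathbb X$ be compact and the gates continuous. For every $F$ of the form (3) and every $\epsilon>0$, there is a rank-one CDE with*
$$\sup_{(X,t)\in\mathbb X\times[0,1]}|F(X,t)-CZ_t|\le\epsilon .$$

The statement fails without the term $uv^\top$, by [1, Thm. 4.3] or Theorem 4.5 below. Next, we show that the whole recurrence can be fixed before the task is known.

**Theorem 4.2.** *Fix $d_\omega,d_\xi$. Draw $\lambda_1,\lambda_2,\ldots\in\mathbb R^{d_\omega}$ independently from any law with a density, and set $(D_i)_{\nu\nu}=\lambda_\nu^i$. Almost surely, one can choose $u,v,B,Z_0$ for each width $N$ so that, simultaneously for all compact $\mathbb X$, all continuous gates and all $F$ of the form (3),*
$$\lim_{N\to\infty}\ \inf_{C\in\mathbb R^{1\times N}}\ \sup_{(X,t)}|F(X,t)-CZ_t|=0 .$$

### 4.2 Intuition on the closure result: role of the clocks

**Warmup: no mixing.** A diagonal coordinate filters its input with the kernel $e^{\lambda\cdot\omega_{s,t}}$. Sums of such kernels approximate any continuous function of the increment $\omega_{s,t}$, but they see nothing else of the path between $s$ and $t$.

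**What does one feedback loop add?** The scalar $y=v^\top Z$ is fed back into these filters. The model therefore implements systems of the form
$$\begin{aligned}y_t&=f(\omega_t)+\int_0^tb(\omega_{s,t})\cdot d\xi_s+\int_0^tk(\omega_{s,t})\,y_s\,ds,\\ Y_t&=\psi(\omega_t)+\int_0^t\phi(\omega_{s,t})\,y_s\,ds .\end{aligned}\tag{5}$$
For $s<t$, the clock increments $t-s$ and $t^2-s^2$ determine both $s$ and $t$. The kernel $k$ can thus read from any chosen time and write to any later one, with a weight depending on the input increment between them. In [1] the second clock serves to separate paths. Here it makes the past of $y$ an addressable memory.

### 4.3 The cost in width

For $R\ge2$, call a Linear CDE *$R$-bounded* if the following are all at most $R$: the operator norms of the $A_i$, the operator norms of $W_{s,t}$ for all $X$ and $s\le t$, and the Euclidean norms of $Z_0$, $C$ and the columns of $B$.

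**Theorem 4.3.** *There is an absolute constant $c$ with the following property. Suppose $|\dot\omega|_1+|\dot\xi|_1\le R$ almost everywhere for all $X\in\mathbb X$, and let $\epsilon,\theta\in(0,1]$. The output of any $R$-bounded Linear CDE of width $n$ is uniformly within $\epsilon$ of the output of a rank-one CDE of width*
$$N\le c_\theta\,(d_\omega+d_\xi)\,n^{2+\theta}\,(R/\epsilon)^{c},$$
*where $c_\theta$ depends only on $\theta$.*

Compactness is not needed here. To obtain a rate for (3), let $\mathbb X$ consist of all paths with $|\dot X|_\infty\le1$, and take $\omega=(t,t^2,X)$ and $\xi=X$. Call $F$ a *Lipschitz target* if $\Psi$ and the components of $\Phi$ are bounded by $1$ and are $1$-Lipschitz in the supremum norm. Let $N_{\rm dense}(\epsilon)$ and $N_{\rm one}(\epsilon)$ be the least widths at which (1) and (4), respectively, approximate every Lipschitz target uniformly within $\epsilon$. All parameters may depend on the target.

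**Theorem 4.4.** *There is a constant $c_d$ such that, for $0<\epsilon\le1/8$,*
$$\tfrac34\,2^{\lfloor1/(8\epsilon)\rfloor}-1\le N_{\rm dense}(\epsilon)\le N_{\rm one}(\epsilon)\le e^{c_d/\epsilon}.$$

Theorem 4.3 is proved in Appendix A and Theorem 4.4 in Appendix B.

### 4.4 The Sparse Case

Let $G$ be a directed graph on $\{1,\dots,N\}$. A matrix is *supported on $G$* if its $(a',a)$ entry vanishes unless $a=a'$ or $a\to a'$ is an edge. The *reach* of $G$ is the largest number of distinct vertices visited by a directed walk. Walks may repeat vertices.

**Theorem 4.5.** *Let $\mathcal G$ be a family of finite directed graphs.*

1. *If the reach is unbounded on $\mathcal G$, the conclusion of Theorem 4.1 holds for Linear CDEs in which $A_1$ is supported on some $G\in\mathcal G$ and all other $A_i$ are diagonal.*
2. *If the reach is bounded, take $d=1$ and $\omega=\xi=(t,t^2,X)$. There are a compact $\mathbb X$, a continuous $\Psi$ and $\epsilon_0>0$ such that $\sup_X|\Psi(\omega)-CZ_1|\ge\epsilon_0$ whenever all the $A_i$ are supported on a common $G\in\mathcal G$.*

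Bidiagonal and arrowhead patterns are therefore fully expressive. Blocks of bounded size are not, however many are used. In particular, the growth condition on the blocks in [3, Thm. 4.1] cannot be dropped.

### 4.5 Proof Idea: time multiplexing

The proof in [1] expands the output in the signature of $\omega$, and matches the coefficients $CA_IZ_0$ to those of the target. Here $A_I$ is a product of transition matrices. This cannot be done at bounded rank. If $A_i=D_i+M_i$ with $\operatorname{rank}M_i\le r$, then
$$[A_i,A_j]=[M_i,A_j]+[D_i,M_j]$$
has rank at most $4r$. So does the array $(CA_I[A_i,A_j]A_JZ_0)_{I,J}$, whatever the width. The coefficients therefore cannot be prescribed freely.

We instead simulate a given dense model directly. After each point of a time grid we reserve $n$ short slots, during which $y$ carries the $n$ coordinates of the dense state. The kernel $k$ performs one Euler step from each group of slots to the next. A group is much shorter than a grid step, so the input barely moves while it is read or written.

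## 5 Path-to-Path Learning

A continuous map $G:C_{1,0}(\mathbb R^{d_\omega})\times[0,1]\to\mathbb R$ is *causal* if $G(\gamma,t)$ depends only on $t$ and $\gamma|_{[0,t]}$. In [1, 4], such maps are approximated with a neural network readout. The standard device of stopping the path (see, e.g., [17]) lets us use a linear one.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, every causal $G(\omega,t)$ is a uniform limit of outputs of rank-one CDEs.*

*Proof.* Put $\Psi(\gamma)=G(\gamma,0\vee(\gamma^1_1\wedge1))$. This map is continuous, and causality gives $\Psi(\omega_{[0,t]})=G(\omega,t)$. Apply Theorem 4.1 with $\Phi=0$. ∎

## 6 Conclusions

One input-independent scalar feedback loop closes the expressivity gap between diagonal and dense Linear CDEs, at polynomial cost in width. For sparsity patterns, full expressivity is decided by the reach.

**Limitations.** The results concern the exact continuous-time flow. Its transition over one token is generally not DPLR, and the construction uses short time scales. We use both clocks of [1], while the results of [2, 3] require only $t$. We do not know whether rank one suffices with that clock alone. Those works also sample all the transition weights, whereas Theorem 4.2 samples only the diagonals. Finally, with real diagonals our weights can be very large. Imaginary diagonals allow polynomially bounded weights (Remark A.4).

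## Appendix A. Expressivity

The proof has three steps. We realize (5) as a rank-one CDE when its kernels are exponential sums. We then construct smooth kernels that simulate a dense model. Finally, we approximate those kernels by exponential sums.

We use Jackson's theorem [18] in the following form. A $C^p$ function $g$ on a cube is uniformly within $c\,q^{-p}\|g\|_{C^p}$ of a polynomial of degree less than $q$ in each variable, where $c$ depends only on $p$ and the cube. The same holds for periodic functions and trigonometric polynomials. For $p=1$, Lipschitz regularity suffices.

### A.1 Realizing a feedback system

**Lemma A.1.** *Suppose $f,k,\psi,\phi$ and the components of $b$ are sums of terms $\gamma e^{\lambda\cdot x}$, with $N$ terms in total. Then $Y$ in (5) is the output of a rank-one CDE of width $N$ whose diagonal entries are the exponents $\lambda$.*

*Proof.* Give each term its own coordinate $\nu$, with $(D_i)_{\nu\nu}=\lambda^i$.

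- Set $Z_0^\nu=1$ for terms of $f$ or $\psi$, set $B_{\nu j}=1$ for terms of $b^j$, and set $u_\nu=1$ for terms of $k$ or $\phi$.
- Set $v_\nu=\gamma$ for terms of $f,b,k$, and set $C_\nu=\gamma$ for terms of $\psi,\phi$.

All other entries are zero. With $y=v^\top Z$, variation of constants gives
$$Z_t^\nu=e^{\lambda\cdot\omega_t}Z_0^\nu+\int_0^te^{\lambda\cdot\omega_{s,t}}\big(u_\nu y_s\,ds+(B\,d\xi_s)_\nu\big).$$
Summing against $v$ and $C$ gives (5). That Volterra equation has a unique solution by Gronwall's inequality. ∎

Several pairs $(\psi,\phi)$ can share the same $y$, each with its own readout.

### A.2 Simulating a dense model

Fix a Linear CDE of width $n$, and write $A(x)=\sum_{i\ge1}x_iA_i$ and $A_0=I$. Define
$$m(\delta)=\sup_{X\in\mathbb X}\ \sup_{|S|\le\delta}\int_S\big(|\dot\omega|_1+|\dot\xi|_1\big),$$
where $S$ ranges over measurable subsets of $[0,1]$. The function $m$ is subadditive, and $m(\delta)\ge\delta$ for $\delta\le1$. If $m(1)\le R$, all increments $\omega_{s,t}$ with $s\le t$ lie in
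$$Q_R=\{x:\ |x|_1\le R,\ (x_1,x_2)\in[0,1]^2\}.$$

**Slots.** Fix an integer $L\ge2$, and put $h=1/L$, $t_j=jh$ and $J_j=[t_j,t_j+h^2]$. For $0\le j<L$, let $\beta_j:\mathbb R\to\mathbb R^n$ be smooth and supported in $J_j$, with components orthonormal in $L^2$.

Fix a smooth $\chi\ge0$ supported in $(-1,1)$ whose integer translates sum to $1$. Put $\chi_j(t)=\chi(Lt-j)$.

**Addresses.** For a smooth function $\kappa(s,t)$ with compact support in $\{s<t\}$, set
$$\kappa^\sharp(x)=\kappa\Big(\frac{x_2/x_1-x_1}{2},\ \frac{x_2/x_1+x_1}{2}\Big)\quad\text{if }x_1>0,$$
and $\kappa^\sharp(x)=0$ otherwise. Then $\kappa^\sharp$ is smooth, and $\kappa^\sharp(\omega_{s,t})=\kappa(s,t)$ for $0\le s\le t\le1$.

**Kernels.** Define
$$\begin{aligned}
k(x)&=k_0^\sharp(x)+\sum_{i\ge1}x_ik_i^\sharp(x), & k_i(s,t)&=\sum_{j=1}^{L-1}\beta_j(t)^\top A_i\,\beta_{j-1}(s),\\
f(x)&=\beta_0(x_1)^\top Z_0, & b&=\Big(\sum_{j=2}^{L-1}\chi_{j-2}(s)\,B^\top\beta_j(t)\Big)^\sharp,\\
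\psi(x)&=(\chi_0+\chi_1)(x_1)\,CZ_0, & \phi&=\Big(\sum_{j=0}^{L-2}\chi_{j+2}(t)\,C\beta_j(s)\Big)^\sharp .
\end{aligned}\tag{6}$$
Each function of $(s,t)$ here is supported in $[-1,2]^2\cap\{t-s\ge h/2\}$.

**Lemma A.2.** *There is an absolute constant $c_0$ with the following property. Suppose the Linear CDE is $R$-bounded, $m(1)\le R$ and $R^{c_0}m(h)\le1$. Let $(y,Y)$ solve (5) with continuous kernels that are componentwise within $h^2$ of (6) on $Q_R$. Then*
$$\sup_{(X,t)}|Y_t-CZ_t|\le R^{c_0}m(h).$$

*Proof.* Fix $X$ and put $\mu=m(h)$. Write $a\lesssim a'$ if $a\le R^ca'$ for an absolute constant $c$. Since $R\ge2$, this absorbs numerical factors. Equations (1) and (2) give
$$|Z_t|\lesssim1,\qquad |Z_t-Z_s|+\|W_{s,t}-I\|\lesssim m(t-s).\tag{7}$$

*Step 1: the ideal signal.* Let $z_0=Z_0$ and
$$z_j=W_{t_{j-1},t_j}z_{j-1}+B\int_0^1\chi_{j-2}\,d\xi\qquad(1\le j<L).$$
Note that $\chi_{-1}$ vanishes on $[0,1]$. Unrolling this recursion and using (2),
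$$Z_{t_j}-z_j=\int_0^{t_j}\Big(1-\sum_{l=0}^{j-2}\chi_l(s)\Big)W_{s,t_j}B\,d\xi_s+\sum_{l=0}^{j-2}\int_0^{t_j}\chi_l(s)\,W_{t_{l+2},t_j}(W_{s,t_{l+2}}-I)B\,d\xi_s .$$
The first integrand vanishes outside $[t_{j-2},t_j]$. In the second, $0\le t_{l+2}-s\le3h$ wherever $\chi_l(s)\ne0$. Since $\sum_l\chi_l\le1$, (7) gives
$$|Z_{t_j}-z_j|\lesssim\mu.\tag{8}$$

Define $U_j:\mathbb R^n\to L^2[0,1]$ by $U_jz=\beta_j^\top z$. These are isometries with orthogonal ranges. Put
$$y^\circ=\sum_{j=0}^{L-1}U_jz_j,\qquad K^\circ=\sum_{j=1}^{L-1}U_jW_{t_{j-1},t_j}U_{j-1}^* .$$
Then $y^\circ=g+K^\circ y^\circ$, where $g_t=f(\omega_t)+\int_0^tb(\omega_{s,t})\cdot d\xi_s$ is formed from (6).

For $w\in L^2[0,1]$, let $|w|_j$ be its norm in $L^2[t_j,t_{j+1}]$. Set $\|w\|_{\max}=\max_j|w|_j$ and $\|w\|_\Sigma=\sum_j|w|_j$. Since
$$(I-K^\circ)^{-1}=I+\sum_{l<j}U_jW_{t_l,t_j}U_l^*,$$
we have
$$\|(I-K^\circ)^{-1}w\|_{\max}\le R\|w\|_\Sigma.\tag{9}$$

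*Step 2: the loop operator.* Let $K$ be the Volterra operator with kernel $k(\omega_{s,t})$ from (6). Let $P_r$ be multiplication by $1_{(r,1]}$. For $s\in J_{j-1}$ and $t\in J_j$, write
$$\omega_{s,t}=\omega_{t_{j-1},t_j}+\omega_{t_j,t}-\omega_{t_{j-1},s}.$$
This expresses $K-K^\circ$ as the sum over $1\le j<L$ of
$$U_jE_jU_{j-1}^*+\int_{J_j}P_rU_jA(\dot\omega_r)U_{j-1}^*\,dr-\int_{J_{j-1}}U_jA(\dot\omega_r)U_{j-1}^*P_r\,dr,$$
where
$$E_j=I+A(\omega_{t_{j-1},t_j})-W_{t_{j-1},t_j}=\int_{t_{j-1}}^{t_j}A(\dot\omega_r)(I-W_{t_{j-1},r})\,dr .$$
By (7), $\sum_j\|E_j\|\lesssim\mu$. The intervals $J_j$ have total length $h$, so the norms of the two integral terms sum over $j$ to at most $2R\mu$. The $j$th summand reads only from $J_{j-1}$ and writes only to $J_j$. Hence
$$\|(K-K^\circ)w\|_\Sigma\lesssim\mu\|w\|_{\max}.\tag{10}$$

*Step 3: perturbation.* Write the perturbed equation as $y=\hat g+\hat Ky$. We have $\|w\|_\Sigma\le\sqrt L\|w\|_\infty$ and $\|w\|_{L^1}\le\sqrt L\|w\|_{\max}$. Therefore
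$$\|\hat g-g\|_\Sigma\lesssim h\le\mu,\qquad \|(\hat K-K)w\|_\Sigma\le h\|w\|_{\max}.$$
Apply (9) and (10) to
$$(I-K^\circ)(y-y^\circ)=\hat g-g+(\hat K-K^\circ)y.$$
Since $\|y^\circ\|_{\max}\lesssim1$, we obtain
$$\|y-y^\circ\|_{\max}\lesssim\mu\big(1+\|y-y^\circ\|_{\max}\big).$$
For $c_0$ large enough, the last term can be absorbed into the left side. Together with (8), this yields $|U_j^*y-Z_{t_j}|\lesssim\mu$ and $\|y\|_{\max}\lesssim1$.

*Step 4: readout.* Up to an error $h^2(1+\|y\|_{L^1})\lesssim\mu$, the output $Y_t$ equals
$$(\chi_0+\chi_1)(t)\,CZ_0+\sum_{j=0}^{L-2}\chi_{j+2}(t)\,CU_j^*y .$$
This is a convex combination, and only grid points within $3h$ of $t$ contribute. By (7) and Step 3, its distance from $CZ_t$ is $\lesssim\mu$. ∎

### A.3 Counting exponentials

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. From now on take
$$\Omega=nL^2,\qquad \beta_j^a(t)=\Omega^{1/2}\varphi\big(\Omega(t-t_j)-a+1\big)\quad(1\le a\le n).$$
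These functions have disjoint supports.

**Lemma A.3.** *For an $R$-bounded Linear CDE and any integer $p\ge1$, the kernels (6) are componentwise within $h^2$ on $Q_R$ of real exponential sums having at most*
$$c_p(d_\omega+d_\xi)\,n^{2+2/p}(RL)^{14}$$
*terms in total.*

*Proof.* Let $\kappa$ be any scalar function of $(s,t)$ appearing in (6). Disjointness of the supports gives $|\partial^\alpha\kappa|\le c_\alpha R\,\Omega^{1+|\alpha|}$.

On the support of $\kappa^\sharp$ we have $x_1\ge h/2$ and $|x_2/x_1|\le4$. The derivatives of $x_2/x_1$ of order $l$ are therefore $O_l(L^l)$ there. By the chain rule,
$$\|\kappa^\sharp\|_{C^p}\le c_pR^2\,\Omega\,(\Omega L)^p .$$
The same bound holds for $f$ and $\psi$.

All these functions depend only on $(x_1,x_2)$. Jackson's theorem approximates each of them on $[0,1]^2$ within $h^2/(4R)$, using degrees below
$$q=\big\lceil c_p\,\Omega L\,(R^3\Omega L^2)^{1/p}\big\rceil .$$
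Substitution in (6) gives polynomial kernels with error at most $h^2/2$ on $Q_R$.

Now replace each variable $x_i$ by $(1-e^{-\tau x_i})/\tau$. For small $\tau>0$, this adds an error of at most $h^2/2$. A monomial $x^\alpha$ becomes a combination of the exponentials $e^{-\tau\alpha'\cdot x}$ with $0\le\alpha'\le\alpha$. The total number of terms is thus at most $(2d_\omega+d_\xi+4)q^2$. Finally, $q^2\le c_pn^{2+2/p}(RL)^{14}$ after enlarging $c_p$. ∎

### A.4 Main results: proofs

**Proof of Theorem 4.1.** By Theorem 3.1, it suffices to approximate the output of one dense Linear CDE. The derivatives of the gates form a compact subset of $L^1$, which is bounded and uniformly integrable. Thus $m(1)<\infty$, and $m(h)\to0$ as $h\to0$. By Gronwall's inequality, the model is $R$-bounded for some $R\ge m(1)$. Take $L$ large and apply Lemmas A.3, A.2 and A.1. ∎

**Proof of Theorem 4.3.** Here $m(h)\le Rh$. Apply the same lemmas with $L=\lceil R^{c_0+1}/\epsilon\rceil$ and $p=\lceil2/\theta\rceil$. ∎

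**Proof of Theorem 4.2.** The support $S$ of the law has positive Lebesgue measure. Almost surely, the $\lambda_\nu$ are dense in $S$ along every infinite arithmetic progression of indices. Fix such an outcome.

Along each progression, the functions $e^{\lambda_\nu\cdot x}$ span a dense subspace of $C(Q_R)$ for every $R$. Indeed, the Laplace transform of an annihilating measure is entire and vanishes on $S$. It therefore vanishes identically, and so does the measure.

Enumerate the Linear CDEs with rational parameters. At stage $L\ge2$, form the kernels (6) for the direct sum of the first $L$ of them, with $h=1/L$ and one pair $(\psi,\phi)$ per summand. The matrices are block diagonal and the slots are disjoint, so (5) splits into independent equations for the summands. Lemma A.2 applies to each of these separately. For any fixed compact $\mathbb X$, continuous gates and summand, the corresponding output therefore converges uniformly to the output of that summand as $L\to\infty$.

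By Gronwall's inequality, there is $\eta_L>0$ such that changing the stage-$L$ kernels by at most $\eta_L$ on $Q_L$ changes each output by at most $1/L$, for all gates with $m(1)\le L$. Approximate the finitely many scalar kernels to this accuracy, using a different residue class of indices for each. Lemma A.1 gives a rank-one CDE using only indices up to some $N_L$. We may take $N_L$ strictly increasing.

For $N_L\le N<N_{L+1}$, use this model, with $u,v,B,Z_0$ zero on unused coordinates. These choices do not depend on $\mathbb X$, the gates or $F$. The claimed limit holds for the output of every rational model. Such outputs approximate every $F$ of the form (3), by Theorem 3.1 and continuous dependence on the parameters. ∎

**Remark A.4.** With imaginary diagonals and complex $v,C$, Theorem 4.3 holds with all weights polynomial in $nR/\epsilon$. In Lemma A.3, extend the functions of $(x_1,x_2)$ periodically from $[-5,5]^2$ and use trigonometric polynomials. Their coefficients are bounded by their supremum norms, which are $O(R^2\Omega)$. Replace each remaining factor $x_i$ by $(e^{\mathrm i\tau x_i}-1)/(\mathrm i\tau)$. This adds an error $O(\tau R^4\Omega)$, so $1/\tau=O(R^4\Omega L^2)$ suffices. The proofs of Lemmas A.1 and A.2 apply unchanged to complex kernels.

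## Appendix B. Optimal Width

We prove Theorem 4.4. Implicit constants depend only on $d$. The counting of paths follows the entropy estimates of [15], and the lower bound is a Hankel rank argument in the tradition of [14].

### B.1 Upper bound

Let $\Phi$ be scalar, bounded by $1$ and $1$-Lipschitz, and let $h=1/L$. We construct dense matrices, a readout $C$ and a vector $z_*$ with
$$|CW_{s,t}z_*-\Phi(\omega_{[s,t]})|=O(h)\quad\text{for all }X\text{ and }s\le t.\tag{11}$$
The width and all norms, including those of $W_{s,t}$, will be $e^{O(L)}$.

This suffices. Take one such system for $\Psi$, with $Z_0=z_*$ and $B=0$. Take one for each component of the vector-valued $\Phi$ in (3), with $Z_0=0$ and $z_*$ as the only nonzero column of $B$, in the corresponding position. By (2), their direct sum approximates $F$ within $O(h)$. Choose $L$ of order $1/\epsilon$ and apply Theorem 4.3.

**Recording the path.** Let $\Lambda(z)=\max(0,1-|z|)$. For $1\le j<L$, put
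$$\rho_j(r)=2L\,\Lambda(2Lr-2j-1).$$
This is a probability density on $[jh,(j+1)h]$. For $x_1>0$, put
$$\pi(x)=\big((x_2/x_1-x_1)/2,\ x_3,\dots,x_{d+2}\big),$$
so that $\pi(\omega_{s,r})=(s,X_{s,r})$. For $a\in\mathbb Z^{d+1}$, define
$$f_{j,a}(x)=\rho_j(x_1)\prod_{i=1}^{d+1}\Lambda\big(L\pi_i(x)-a^i\big),$$
extended by zero to $x_1\le0$.

Given $(X,s,t)$, draw independent times $T_j$ with densities $\rho_j(\cdot-s)$. For each $T_j\le t$, independently round $L\pi(\omega_{s,T_j})$ to a lattice point $a_j$, with probabilities given by the product above. Call the resulting word the *record*. The probability that it begins with $w=(a_1,\dots,a_l)$ is
$$I_w(s,t)=\int_{s<r_1<\dots<r_l<t}\ \prod_{j=1}^lf_{j,a_j}(\omega_{s,r_j})\,dr .$$

Let $\mathcal T$ be the set of records that have positive probability for some $(X,s,t)$. It is closed under taking prefixes, as one sees by decreasing $t$. There are $O(L)$ possible first letters, and consecutive letters differ by at most $4$ in each coordinate. Hence $|\mathcal T|=e^{O(L)}$.

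A record of length $l$ forces $lh\le t-s\le(l+2)h$. If $l\ge1$, it also determines $s$ and each $X_{s,s+jh}$ with $j\le l$ to within $2h$. If $l=0$, then $\|\omega_{[s,t]}\|_\infty=O(h)$. In both cases the record determines $\omega_{[s,t]}$ to within $O(h)$ in the supremum norm.

For each $w\in\mathcal T$, let $\Phi_w$ be the value of $\Phi(\omega_{[s,t]})$ at one triple that can produce $w$. Write $w^-$ for $w$ without its last letter. Taking the expectation over the record gives
$$\Phi(\omega_{[s,t]})=\Phi_\emptyset+\sum_{\emptyset\ne w\in\mathcal T}(\Phi_w-\Phi_{w^-})\,I_w(s,t)+O(h).\tag{12}$$

**Realizing the integrals.** All increments lie in $[-1,1]^{d+2}$. On this cube, $f_{j,a}$ is bounded by $2L$ and has Lipschitz constant $O(L^4)$. Extend it by reflection to a function of period $4$ in each variable. Jackson's theorem gives a real trigonometric polynomial $\tilde f_{j,a}$ within $\eta\le1$ of it, of degree $q=O(L^4/\eta)$.

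The resulting integrals satisfy
$$|\tilde I_w-I_w|\le \frac{l\eta(2L+1)^{l-1}}{l!}\le\eta e^{2L+1}.$$
Thus (12) remains valid for $\tilde I_w$ with a choice $\eta=e^{-O(L)}$, and then $q=e^{O(L)}$.

Fix $w=(a_1,\dots,a_l)$. Write $\tilde f_{j,a_j}=\sum_\alpha\gamma_{j,\alpha}e_\alpha$, where $e_\alpha(x)=e^{\mathrm i(\pi/2)\alpha\cdot x}$. For $0\le j\le l$ and $\alpha\in\mathbb Z^{d+2}$ with $|\alpha|_\infty\le(l-j)q$, set
$$z_{j,\alpha}(t)=e_\alpha(\omega_{s,t})\,\tilde I_{(a_1,\dots,a_j)}(s,t),\qquad \tilde I_\emptyset=1 .$$
These variables solve the closed linear system
$$dz_{j,\alpha}=\tfrac{\mathrm i\pi}2\,z_{j,\alpha}\;\alpha\cdot d\omega_t+\sum_{|\alpha'|_\infty\le q}\gamma_{j,\alpha'}\,z_{j-1,\alpha+\alpha'}\,dt,$$
where the sum is absent for $j=0$. At $t=s$ they equal $1$ for $j=0$ and $0$ otherwise, independently of $s$. Moreover $z_{l,0}=\tilde I_w$.

The dimension is at most $L(2Lq+1)^{d+2}$. The diagonal part is skew-Hermitian. By Parseval's identity, the remaining part has norm at most $\max_j\|\tilde f_{j,a_j}\|_\infty\le2L+1$. The propagators therefore have norm at most $e^{2L+1}$.

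Separate real and imaginary parts, take the direct sum over $w$, and add a constant coordinate for $\Phi_\emptyset$. Reading out (12) proves (11).

### B.2 Lower bound

Let $L=\lfloor1/(8\epsilon)\rfloor$ and $M=2^L$. Divide $[0,1]$ into $2L$ equal intervals. On each of them, let $X^1$ be a tent of height $\pm1/(4L)$, and set the other input channels to zero. Index these paths by the sign patterns $\sigma,\sigma'\in\{\pm1\}^L$ on the two halves of $[0,1]$. Distinct paths are at distance $1/(2L)$.

Let $H$ be a Hadamard matrix of order $M$. The values $H_{\sigma\sigma'}/(4L)$ define a $1$-Lipschitz function on the corresponding paths $\omega$. Extend it by McShane's theorem and truncate it to $[-1,1]$. This gives a Lipschitz target with $\Phi=0$.

For any Linear CDE of width $N$,
$$CZ_1=CW_{1/2,1}\,Z_{1/2}+\int_{1/2}^1CW_{s,1}B\,dX_s .$$
Here $Z_{1/2}$ depends only on $\sigma$, and everything else depends only on $\sigma'$. The $M\times M$ matrix of outputs therefore has rank at most $N+1$.

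If the error is at most $\epsilon$, then $4L$ times this matrix is entrywise within $1/2$ of $H$. All singular values of $H$ equal $\sqrt M$. The Eckart–Young theorem gives $(M-N-1)M\le M^2/4$, so $N\ge\frac34M-1$. ∎

## Appendix C. Sparsity Patterns

### C.1 Unbounded reach

By Theorem 4.1, it suffices to approximate a fixed rank-one CDE of width $N$. Put $E(x)=\exp(\sum_ix_iD_i)$. Unused vertices and edges receive zero weights throughout.

**Case 1: $\mathcal G$ contains arbitrarily long simple directed paths.** Iterating variation of constants gives
$$W_{s,t}=\sum_{l\ge0}\int_{s<r_1<\dots<r_l<t}E(\omega_{r_l,t})\,uv^\top E(\omega_{r_{l-1},r_l})\cdots uv^\top E(\omega_{s,r_1})\,dr,$$
where the term $l=0$ is $E(\omega_{s,t})$. The $l$th term is bounded by $M^{l+1}/l!$, for a constant $M$ independent of $X,s,t$. We may therefore truncate the series in (2).

Expanding in coordinates, the truncated output is a finite sum of terms indexed by sequences $(\nu_0,\dots,\nu_l)$. Each term is the output of a system on the path $0\to\dots\to l$, defined as follows.

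- Vertex $j$ has diagonal entries $(D_i)_{\nu_j\nu_j}$.
- The edge $j-1\to j$ has weight $u_{\nu_j}v_{\nu_{j-1}}$ in $A_1$.
- Vertex $0$ receives row $\nu_0$ of $Z_0$ and of $B$.
- Vertex $l$ has readout weight $C_{\nu_l}$.

Place these finitely many systems on disjoint segments of one long path.

**Case 2: all simple directed paths in $\mathcal G$ have at most $\ell$ vertices.** A walk never returns to a strongly connected component it has left, and some simple path visits the same components as the walk. A walk thus meets at most $\ell$ components. Since the reach is unbounded, so are the sizes of the components.

A component has a spanning tree directed away from a root, of depth less than $\ell$. A large enough component therefore contains a vertex $o$ with at least $N\ell$ other vertices of the component as out-neighbours. Now take a spanning tree of the component directed towards $o$. Its depth is also less than $\ell$, so $N$ of these out-neighbours, say $w_1,\dots,w_N$, have a common depth $l\ge1$.

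Call the other vertices on the tree paths from the $w_\nu$ to $o$ *relays*. They include $o$. Put a state $\tilde Z^\nu$ at $w_\nu$ and a state $\zeta_a$ at each relay $a$, evolving by
$$d\tilde Z=\sum_iD_i\tilde Z\,d\omega^i+u\,\zeta_o\,dt+B\,d\xi,\qquad \dot\zeta_a=\Gamma\,(\mathrm{in}_a-\zeta_a),$$
with $\Gamma>0$, $\tilde Z_0=Z_0$ and $\zeta_a(0)=0$. Here $\mathrm{in}_a$ is a sum over the children of $a$. A relay child contributes its state, and a child $w_\nu$ contributes $v_\nu\tilde Z^\nu$. This system has the required pattern.

Extend signals by zero to negative times. Then $\zeta_o=g*(v^\top\tilde Z)$, where $g$ is the $l$-fold convolution of $\Gamma e^{-\Gamma t}1_{t\ge0}$. This is a probability density with mean $l/\Gamma$. For $y=v^\top Z$, it follows that
$$\|g*y-y\|_{L^1[0,1]}\le\frac l\Gamma\Big(|y_0|+\int_0^1|\dot y|\Big)=O(1/\Gamma),$$
uniformly in $X$. Moreover,
$$\tilde Z_t-Z_t=\int_0^tE(\omega_{s,t})\,u\,\big[g*v^\top(\tilde Z-Z)+g*y-y\big](s)\,ds .$$
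Gronwall's inequality, applied to $\sup_{s\le t}|\tilde Z_s-Z_s|$, gives a uniform error $O(1/\Gamma)$. Letting $\Gamma\to\infty$ proves part 1.

### C.2 Bounded reach

Since $\xi=\omega$, we can absorb $B$ into the $A_i$ by adding a constant coordinate. This raises the reach by at most one. Assume therefore that $B=0$ and that the reach is at most $n$.

**Reduction to width $n$.** For a set $T$ of vertices, let $W^T$ be the propagator over $[0,1]$ of the principal subsystem on $T$, padded with zeros. The Picard series expresses each entry of $W_{0,1}$ as an absolutely convergent sum over walks, with pauses at a vertex allowed. Let $M^S$ collect the terms whose walk has vertex set exactly $S$.

Then $W^T=\sum_{S\subseteq T}M^S$, and $M^S=0$ for $|S|>n$. Möbius inversion gives
$$W_{0,1}=\sum_{|S|\le n}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\,W^T .$$
Every output at time $1$ is thus a linear combination of outputs of width $n$, after padding smaller systems.

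**A common differential equation.** We eliminate the matrix entries by a dimension count, as in the theory of D-finite functions [16]. Let $p=3n^2+1$ and
$$\Delta=\{\tau:\ 0<\tau_1<\dots<\tau_p<1\}.$$
Put $\tau_0=0$ and $\tau_{p+1}=1$. Let $X^\tau$ have slope $j\bmod2$ on $(\tau_j,\tau_{j+1})$. The map $\tau\mapsto X^\tau$ is continuous and injective into $C_{1,0}(\mathbb R)$.

For a system of width $n$, put $G_j(t)=A_1+2tA_2+(j\bmod2)A_3$. Let $V_j$ solve $V_j'=G_jV_j$ with $V_j(0)=I$. On the input $X^\tau$,
$$W_{0,1}=V_p(1)\,T_p(\tau_p)\cdots T_1(\tau_1),\qquad T_j=V_j^{-1}V_{j-1}.$$
The $l$th derivative of $T_j$ is $V_j^{-1}Q_{j,l}V_{j-1}$, where
$$Q_{j,0}=I,\qquad Q_{j,l+1}=Q_{j,l}'-G_jQ_{j,l}+Q_{j,l}G_{j-1}.$$
Regard the $p-1$ entries of $A_1,A_2,A_3$ as indeterminates. Each entry of $Q_{j,l}$ is a polynomial of degree at most $l$ in them, with coefficients in $\mathbb R[t]$.

For $\alpha\in\{0,\dots,q-1\}^p$, form the tensor
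$$Q_\alpha=Q_{p,\alpha_p}(\tau_p)\otimes\dots\otimes Q_{1,\alpha_1}(\tau_1).$$
These $q^p$ tensors lie in a vector space over the field $\mathbb R(\tau)$ of dimension at most $n^{2p}(pq)^{p-1}$. For large $q$ they are linearly dependent. Clearing denominators gives polynomials $a_\alpha(\tau)$, not all zero and independent of the matrices, such that $\sum_\alpha a_\alpha Q_\alpha=0$.

For fixed matrices and $\tau$, the derivative $\partial_\tau^\alpha W_{0,1}$ is the image of $Q_\alpha$ under a linear map independent of $\alpha$. Hence the nonzero operator
$$P=\sum_\alpha a_\alpha(\tau)\,\partial_\tau^\alpha$$
annihilates every output $Y(\tau)=CZ_1$ of width $n$. By the reduction above, it annihilates every output of a system supported on a graph of $\mathcal G$.

**A target that cannot be approximated.** Choose $\alpha$ minimal in the coordinatewise order with $a_\alpha\ne0$, and put $F(\tau)=\tau^\alpha$. Then $PF=\alpha!\,a_\alpha$ is a nonzero polynomial. Pick $\zeta\in C_c^\infty(\Delta)$ with $\int\zeta\,PF\ne0$, and let $\vartheta=P^*\zeta$, where $P^*$ is the formal adjoint.

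Integration by parts gives $\int\vartheta Y=0$ for every such output $Y$, while $\int\vartheta F\ne0$. Therefore
$$\sup_{\tau\in\operatorname{supp}\zeta}|F(\tau)-Y(\tau)|\ge\frac{|\int\vartheta F|}{\|\vartheta\|_{L^1}}=:\epsilon_0>0 .$$
Take $\mathbb X=\{X^\tau:\tau\in\operatorname{supp}\zeta\}$, which is compact. The function $F$ defines a continuous function on the corresponding compact set of paths $\omega$. Tietze's theorem extends it to the required $\Psi$. This proves part 2. ∎
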